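# A short proof of the optimal trace distance estimate for bosonic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic Gaussian state is specified by its first moment and its covariance matrix. How far can the state move, in trace distance, when these data are perturbed? Bittel, Mele, Mele, Tirone and Lami answered this question with a linear bound whose constants are optimal. Their proof develops a differential calculus for Gaussian states. In this work, we prove the same inequality, with the same constants and for all Gaussian states, in about a page. Starting from the characteristic function, we use the Cauchy–Schwarz inequality, the fourth moment of a single real normal variable, and the triangle inequality. As an application, we halve the covariance term in the later bound of Bittel, Mele, Eisert and Mele, and show that the resulting constant is optimal.

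---

***Introduction.***— Experiments on a Gaussian state of light usually return estimates of its first two moments [2]. Guarantees for tomography, on the other hand, are stated in trace distance, which governs how well any measurement can tell two states apart. Passing from one kind of error to the other is the following problem, raised in [3].

**Problem.** *Let $\rho(V,\mathbf m)$ and $\rho(W,\mathbf t)$ be Gaussian states with covariance matrices $V,W$ and first moments $\mathbf m,\mathbf t$. Bound $\frac12\|\rho(V,\mathbf m)-\rho(W,\mathbf t)\|_1$ as sharply as possible in terms of $V-W$ and $\mathbf m-\mathbf t$.*

The main theorem of Bittel, Mele, Mele, Tirone and Lami [1] solves this problem. Here we give an elementary proof of their theorem. The point is that a single displacement involves a single quadrature, and a single quadrature in a Gaussian state is an ordinary normal random variable. We make the estimate at this level, and only afterwards average over displacements to change the covariance matrix. Products of noncommuting quadratures then never appear.

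***Prior work.***— The first general bounds, due to Mele *et al.* [3] and Holevo [4], scale as the square root of the error in the covariance matrix. A linear bound under additional assumptions was found in [5], at the same time as [1].

Ref. [1] contains two arguments. The one that reaches the optimal constant $\frac{1+\sqrt3}{8}$ proves that Gaussian states are differentiable in trace norm, writes the derivative as a double commutator, bounds it, and integrates. The other, which builds on [3], adds Gaussian noise to both states until they coincide. It uses the Williamson decomposition, matrix geometric means and determinant estimates. In the linear regime it gives the weaker covariance term $\frac{1+\sqrt5}{8}\max(\|V\|_\infty,\|W\|_\infty)\|V-W\|_1$.

Bittel, Mele, Eisert and Mele [6] later proved a bound involving $V^{-1}$ and $W^{-1}$; see also the survey [7]. Their proof starts from the differentiability theorem and the derivative formula of [1], and their derivative estimate is reused in [8]. Comparisons with the distance between Wigner functions, and bounds for states with thermal noise, appear in [9, 10]. To our knowledge, the sharp inequality of [1] has so far been proved only through the derivative.

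Our proof takes one idea from each argument in [1]. From the second we take the device of meeting at a common noisier state, which goes back to [3]. From the first we take the use of Cauchy–Schwarz with $\rho=\sqrt\rho\sqrt\rho$: our key inequality is a finite-difference, single-quadrature version of the double-commutator estimate there. Our first-moment estimate is a standard speed limit; see [11] and [12, Lemma 5.12]. Gaussian averages of unitary evolutions were also studied, in energy-constrained norms, in [13]. Our contribution is the observation that pairing opposite displacements gives the sharp constant directly, for noise of any size.

***Notation.***— We consider $n$ modes, with quadratures $\hat{\mathbf R}=(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)^\intercal$ acting on $L^2(\mathbb R^n)$. They satisfy $[\hat R_j,\hat R_k]=i\Omega_{jk}$, where $\Omega=\bigoplus_{j=1}^n\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. As in [1], the moments of a state $\rho$ are $m_j=\operatorname{Tr}[\rho\hat R_j]$ and $V_{jk}=\operatorname{Tr}[\rho\{\hat R_j-m_j,\hat R_k-m_k\}]$.

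A *covariance matrix* is a real symmetric matrix $V$ with $V+i\Omega\ge0$. Such matrices are positive definite, and they form a convex set that is stable under adding real positive semi-definite matrices. We write $\rho(V,\mathbf m)$ for the Gaussian state with moments $V$ and $\mathbf m$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the trace, Hilbert–Schmidt (or Euclidean) and operator norms, and $|X|=\sqrt{X^\dagger X}$.

***Tight upper bound.***— The result that we reprove is the following.

**Theorem 1** (Tight upper bound [1, Theorem 3]). *For all $n$-mode Gaussian states $\rho(V,\mathbf m)$ and $\rho(W,\mathbf t)$,*

$$
\begin{aligned}
\frac12\|\rho(V,\mathbf m)-\rho(W,\mathbf t)\|_1\le{}&\frac{1+\sqrt3}{8}\operatorname{Tr}\!\left[|V-W|\,\Omega^\intercal\frac{V+W}{2}\,\Omega\right]\\
&+\sqrt{\frac{\min(\|V\|_\infty,\|W\|_\infty)}{2}}\;\|\mathbf m-\mathbf t\|_2 .
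\end{aligned}\tag{1}
$$

The proof is in Sections B.1 and B.2 of the Supplemental Material (SM). It rests on the identity

$$
\tfrac12\big(e^{-i\hat Y}\rho\, e^{i\hat Y}+e^{i\hat Y}\rho\, e^{-i\hat Y}\big)=(\sin\hat Y)\,\rho\,(\sin\hat Y)+(\cos\hat Y)\,\rho\,(\cos\hat Y).\tag{2}
$$

Suppose that $\hat Y$ has the normal distribution $\mathcal N(0,\sigma^2)$ in the state $\rho$. The sine term then has trace norm at most $\langle\hat Y^2\rangle=\sigma^2$, and the cosine term differs from $\rho$ by at most $\langle\hat Y^4\rangle^{1/2}=\sqrt3\,\sigma^2$. This accounts for the number $1+\sqrt3$. Averaging over displacements bounds the effect of adding noise, and a zigzag path from $V$ to $W$ gives (1).

The table shows what replaces each step of the proof in [1].

| Step in [1] | Replacement |
|---|---|
| Differentiability in trace norm, via Schwartz operators and Fréchet spaces | Not needed |
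| Double-commutator formula for the derivative | Identity (2) |
| Formula for $\operatorname{Tr}[\rho(\hat{\mathbf R}^\intercal X\hat{\mathbf R})^2]$ | $\mathbb E\,\xi^4=3$ for a standard normal $\xi$ |
| Matrix estimate involving $\sqrt{V\pm i\Omega}$ | Not needed |
| Integration of the derivative along a segment | Triangle inequality along the segment |
| Williamson decomposition and overlap formula for first moments | $\lvert e^{iy}-1\rvert\le\lvert y\rvert$ |

Identity (2) also gives a short proof that both constants in (1) are optimal, as was shown in [1]. See Lemma S2 in the SM.

***Application to inverse-covariance bounds.***— Running the same argument on a purification yields a stronger inequality.

**Theorem 2** (Improved upper bound). *For all $n$-mode Gaussian states $\rho(V,\mathbf m)$ and $\rho(W,\mathbf t)$,*

$$
\frac12\|\rho(V,\mathbf m)-\rho(W,\mathbf t)\|_1\le\frac{1+\sqrt3}{16}\operatorname{Tr}\!\left[|V-W|\,(V^{-1}+W^{-1})\right]+\frac{1}{\sqrt2}\big\|V^{-1/2}(\mathbf m-\mathbf t)\big\|_2 .\tag{3}
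$$

*Neither constant can be lowered.*

The form of (3) is due to [6, Theorem 2], where the constants are $\frac{1+\sqrt3}{8}$ and $1$. (The survey [7] quotes the second constant as $\frac12$, but Lemma S2 excludes every value below $\frac1{\sqrt2}$.) Inequality (3) implies both (1) and its refinement in [1, Theorem 9]. The one additional idea, choosing a generator of small variance on a purification, is familiar from quantum metrology [14]. Theorem 2 is not used in the proof of Theorem 1.

***Discussion and conclusions.***— We have derived the optimal estimate of [1] from a one-dimensional calculation in which the state is only ever multiplied by bounded operators. Pure and mixed states are treated alike. Results that rely on (1), such as the tomography guarantees of [1], therefore do not depend on the regularity theory of Gaussian states.

The key estimate uses only the second and fourth moments of a quadrature. It may thus also be useful for non-Gaussian inputs, and for comparing Gaussian channels.

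---

# Supplemental Material

Section A recalls the definition of a Gaussian state and three immediate consequences of it. Section B contains all the proofs.

## A. Preliminaries on continuous variable systems

The displacement operators $\hat D_{\mathbf r}=e^{-i\mathbf r^\intercal\Omega\hat{\mathbf R}}$, for $\mathbf r\in\mathbb R^{2n}$, form a strongly continuous family of unitaries. They obey the Weyl relation $\hat D_{\mathbf u}^\dagger\hat D_{\mathbf r}\hat D_{\mathbf u}=e^{-i\mathbf r^\intercal\Omega\mathbf u}\hat D_{\mathbf r}$. A state $\rho$ is determined by its characteristic function $\mathbf r\mapsto\operatorname{Tr}[\rho\hat D_{\mathbf r}]$. For a covariance matrix $V$ and a vector $\mathbf m$, the Gaussian state $\rho(V,\mathbf m)$ is the state with

$$
\operatorname{Tr}[\rho(V,\mathbf m)\hat D_{\mathbf r}]=\exp\!\left(-\tfrac14\mathbf r^\intercal\Omega^\intercal V\Omega\,\mathbf r-i\,\mathbf r^\intercal\Omega\,\mathbf m\right).\tag{S1}
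$$

This textbook material [2, 15] is all that the proof of Theorem 1 needs about bosonic systems. We use it in three ways.

*Displacements.* The Weyl relation and (S1) give

$$
\hat D_{\mathbf u}\,\rho(V,\mathbf m)\,\hat D_{\mathbf u}^\dagger=\rho(V,\mathbf m+\mathbf u).\tag{S2}
$$

*Quadratures.* Put $\mathbf r=s\mathbf u$ in (S1), with $s\in\mathbb R$. We find that, in the state $\rho(V,0)$, the self-adjoint operator

$$
\hat Y=\mathbf u^\intercal\Omega\hat{\mathbf R}\quad\text{has distribution }\mathcal N(0,\sigma^2),\qquad\sigma^2=\tfrac12\mathbf u^\intercal\Omega^\intercal V\Omega\,\mathbf u.\tag{S3}
$$

*Gaussian noise.* Let $K\ge0$ be a real matrix, possibly singular. Let $\mathbf u$ be a centred normal random vector with $\mathbb E[\mathbf u\mathbf u^\intercal]=K/2$. Then $\mathbb E\,e^{-i\mathbf r^\intercal\Omega\mathbf u}=e^{-\frac14\mathbf r^\intercal\Omega^\intercal K\Omega\mathbf r}$, so (S1) gives

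$$
\mathbb E\,\rho(V,\mathbf u)=\mathbb E\,\rho(V,-\mathbf u)=\rho(V+K,0).\tag{S4}
$$

These averages exist in trace norm because, by (S2), the map $\mathbf u\mapsto\rho(V,\mathbf u)$ is bounded and continuous.

## B. Proof of our results

Subsections B.1 and B.2 prove Theorem 1. Subsection B.3 proves inequality (3), and Subsection B.4 shows that the constants are optimal. Throughout, we write

$$
c=\frac{1+\sqrt3}{8},\qquad d(V,W)=\frac12\|\rho(V,0)-\rho(W,0)\|_1 .
$$

### B.1. Displacing a Gaussian state

**Lemma S1** (One displacement and two opposite displacements). *Let $V$ be a covariance matrix, let $\mathbf u\in\mathbb R^{2n}$, and let $\sigma=\big(\frac12\mathbf u^\intercal\Omega^\intercal V\Omega\mathbf u\big)^{1/2}$. Then*

$$
\|\rho(V,\mathbf u)-\rho(V,0)\|_1\le2\sigma,\tag{S5}
$$

$$
\left\|\frac{\rho(V,\mathbf u)+\rho(V,-\mathbf u)}{2}-\rho(V,0)\right\|_1\le(1+\sqrt3)\,\sigma^2.\tag{S6}
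$$

*Proof.* Let $\rho=\rho(V,0)$, let $\hat Y$ be as in (S3), and let $y\sim\mathcal N(0,\sigma^2)$. For bounded continuous functions $f$ and $g$, the Cauchy–Schwarz inequality $\|AB\|_1\le\|A\|_2\|B\|_2$ and (S3) give

$$
\|f(\hat Y)\,\rho\,g(\hat Y)\|_1\le\|f(\hat Y)\sqrt\rho\|_2\,\|\sqrt\rho\,g(\hat Y)\|_2=\sqrt{\mathbb E|f(y)|^2\;\mathbb E|g(y)|^2}.\tag{S7}
$$

By (S2),

$$
\rho(V,\mathbf u)-\rho=(e^{-i\hat Y}-1)\,\rho\,e^{i\hat Y}+\rho\,(e^{i\hat Y}-1).
$$

Since $|e^{\pm iy}-1|\le|y|$, inequality (S7) bounds the trace norm of each term by $\sigma$. This proves (S5).

Next, write $e^{\mp i\hat Y}=\hat C\mp i\hat S$, with $\hat C=\cos\hat Y$ and $\hat S=\sin\hat Y$. The cross terms cancel when we average over the two signs, so

$$
\begin{aligned}
\frac{\rho(V,\mathbf u)+\rho(V,-\mathbf u)}{2}-\rho&=\hat S\rho\hat S+\hat C\rho\hat C-\rho\\
&=\hat S\rho\hat S+(\hat C-1)\rho\hat C+\rho(\hat C-1).
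\end{aligned}\tag{S8}
$$

Apply (S7), using $|\sin y|\le|y|$, $|\cos y|\le1$ and $|\cos y-1|\le y^2/2$. The first term has trace norm at most $\mathbb E\,y^2=\sigma^2$. Each of the other two has trace norm at most $\frac12\sqrt{\mathbb E\,y^4}=\frac{\sqrt3}{2}\sigma^2$. This proves (S6). ∎

### B.2. Upper bound on the trace distance between Gaussian states

*Proof of Theorem 1.*

*Step 1: adding noise.* Let $V$ be any covariance matrix, and let $K\ge0$ and $\mathbf u$ be as in (S4). Then

$$
\begin{aligned}
d(V+K,V)&\overset{\text{(i)}}{=}\frac12\left\|\mathbb E\left[\frac{\rho(V,\mathbf u)+\rho(V,-\mathbf u)}{2}-\rho(V,0)\right]\right\|_1\\
&\overset{\text{(ii)}}{\le}\frac{1+\sqrt3}{4}\,\mathbb E\big[\mathbf u^\intercal\Omega^\intercal V\Omega\mathbf u\big]\\
&\overset{\text{(iii)}}{=}c\operatorname{Tr}[K\,\Omega^\intercal V\Omega].
\end{aligned}\tag{S9}
$$

Here (i) is (S4), (ii) follows from the triangle inequality and (S6), and (iii) uses $\mathbb E[\mathbf u\mathbf u^\intercal]=K/2$.

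*Step 2: arbitrary covariance matrices.* Split $W-V=X_+-X_-$ into its positive and negative parts, so that $X_\pm\ge0$ and $X_++X_-=|V-W|$. For an integer $N\ge1$, consider the covariance matrices $V_k=V+\frac kN(W-V)$, with $k=0,\dots,N$. Two consecutive ones become equal after adding noise:

$$
V_{k-1}+\frac{X_+}{N}=V_k+\frac{X_-}{N}.
$$

Applying the triangle inequality through each of these common values, and then (S9), we obtain

$$
d(V,W)\le\frac cN\sum_{k=1}^N\Big(\operatorname{Tr}[X_+\,\Omega^\intercal V_{k-1}\Omega]+\operatorname{Tr}[X_-\,\Omega^\intercal V_k\Omega]\Big).\tag{S10}
$$

The averages $\frac1N\sum_kV_{k-1}$ and $\frac1N\sum_kV_k$ equal $\frac{V+W}{2}\mp\frac{W-V}{2N}$. Letting $N\to\infty$ therefore gives

$$
d(V,W)\le c\operatorname{Tr}\!\left[|V-W|\,\Omega^\intercal\frac{V+W}{2}\,\Omega\right].
$$

*Step 3: first moments.* The triangle inequality through $\rho(V,\mathbf t)$, together with (S2) and the unitary invariance of the trace norm, gives

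$$
\frac12\|\rho(V,\mathbf m)-\rho(W,\mathbf t)\|_1\le d(V,W)+\frac12\|\rho(V,\mathbf m-\mathbf t)-\rho(V,0)\|_1 .\tag{S11}
$$

By (S5) and the orthogonality of $\Omega$, the last term is at most $\sqrt{\|V\|_\infty/2}\,\|\mathbf m-\mathbf t\|_2$. Exchanging the two states gives the same bound with $\|W\|_\infty$, and (1) follows. ∎

### B.3. Improved upper bound

This subsection uses one more standard fact, the existence of Gaussian purifications [15, Sections III A and III D]. It states that every $n$-mode covariance matrix $V$ is the upper-left block of a $2n$-mode covariance matrix $\Gamma$ satisfying

$$
\Omega'^{\intercal}\,\Gamma\,\Omega'=\Gamma^{-1},\qquad\Omega'=\Omega\oplus\Omega.\tag{S12}
$$

*Proof of inequality (3).* Given $\mathbf u\in\mathbb R^{2n}$, set

$$
\mathbf u'=\Gamma\begin{pmatrix}V^{-1}\mathbf u\\0\end{pmatrix}\in\mathbb R^{4n}.
$$

The upper half of $\mathbf u'$ is $\mathbf u$. Hence, by (S1), tracing out the last $n$ modes sends $\rho(\Gamma,s\mathbf u')$ to $\rho(V,s\mathbf u)$ for $s=0,\pm1$. Moreover, (S12) gives

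$$
\mathbf u'^{\intercal}\Omega'^{\intercal}\Gamma\Omega'\mathbf u'=\mathbf u'^{\intercal}\Gamma^{-1}\mathbf u'=\mathbf u^\intercal V^{-1}\mathbf u .
$$

Apply Lemma S1 to $\Gamma$ and $\mathbf u'$. The partial trace does not increase the trace norm, so (S5) and (S6) also hold with

$$
\sigma^2=\tfrac12\,\mathbf u^\intercal V^{-1}\mathbf u.\tag{S13}
$$

We now repeat the three steps above with this value of $\sigma$. Step 1 gives $d(V+K,V)\le c\operatorname{Tr}[KV^{-1}]$ for every covariance matrix $V$ and every real $K\ge0$. In Step 2, inequality (S10) becomes

$$
d(V,W)\le\frac cN\sum_{k=1}^N\Big(\operatorname{Tr}[X_+V_{k-1}^{-1}]+\operatorname{Tr}[X_-V_k^{-1}]\Big).
$$

As in [8], we use the operator convexity of the inverse, which gives $V_k^{-1}\le V^{-1}+\frac kN(W^{-1}-V^{-1})$. Letting $N\to\infty$, we find

$$
d(V,W)\le\frac c2\operatorname{Tr}\!\left[|V-W|\,(V^{-1}+W^{-1})\right].
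$$

Finally, (S5) with (S13) bounds the last term of (S11) by $\|V^{-1/2}(\mathbf m-\mathbf t)\|_2/\sqrt2$. ∎

**Remark.** Let $V=S_1D_1S_1^\intercal$ be a Williamson decomposition, with $S_1$ symplectic and $D_1\ge\mathbb 1$. Then

$$
V^{-1}\le(S_1S_1^\intercal)^{-1}=\Omega^\intercal S_1S_1^\intercal\Omega\le\Omega^\intercal V\Omega .
$$

In particular, $\|V^{-1/2}\|_\infty\le\|S_1\|_\infty$. The same holds for $W=S_2D_2S_2^\intercal$. Applying (3) to the two states in either order thus recovers [1, Theorem 9]. That result is (1) with $\frac{V+W}2$ replaced by $\frac{S_1S_1^\intercal+S_2S_2^\intercal}{2}$, and with $\min(\|V\|_\infty,\|W\|_\infty)$ replaced by $\min(\|S_1\|_\infty^2,\|S_2\|_\infty^2)$.

### B.4. Tightness of the upper bounds

We use the single-mode example of [1], and evaluate it by means of (S8).

**Lemma S2** (Tightness). *Let $a\ge1$, $V=\operatorname{diag}(a,a^{-1})$, $W_\varepsilon=V+\operatorname{diag}(0,\varepsilon)$ and $\mathbf t_\varepsilon=(0,\varepsilon)^\intercal$. Then, as $\varepsilon\to0^+$,*

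$$
\frac12\|\rho(V,0)-\rho(V,\mathbf t_\varepsilon)\|_1=\sqrt{\frac a2}\,\varepsilon+o(\varepsilon),\qquad d(V,W_\varepsilon)=c\,a\,\varepsilon+o(\varepsilon).
$$

*In each case the right-hand sides of (1) and (3) have the same expansion. Hence none of their constants can be lowered.*

*Proof.* The state $\rho=\rho(V,0)=|\psi\rangle\langle\psi|$ is pure, with $\psi(x)\propto e^{-x^2/(2a)}$. By (S1) and (S2), the first distance equals

$$
\sqrt{1-|\langle\psi|\hat D_{\mathbf t_\varepsilon}|\psi\rangle|^2}=\sqrt{1-e^{-a\varepsilon^2/2}},
$$

which has the stated expansion.

For the second distance, set $\eta=a\varepsilon/4$ and $\hat Z=\sqrt{2/a}\,\hat x$, so that $\hat Z$ is standard normal in $\rho$. In (S4) we may take $\mathbf u=(0,-\sqrt{\varepsilon/2}\,\xi)^\intercal$, with $\xi$ a standard normal variable. Then $\hat Y=\sqrt\eta\,\xi\hat Z$. For fixed $\xi$ and $\eta\to0^+$, dominated convergence in $L^2(\mathbb R)$ gives

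$$
\eta^{-1/2}\hat S\psi\to\xi\hat Z\psi,\qquad\eta^{-1}(\hat C-1)\psi\to-\tfrac12\xi^2\hat Z^2\psi,\qquad\hat C\psi\to\psi .
$$

The operator (S8), divided by $\eta$, therefore converges in trace norm to $\xi^2L$, where

$$
L=|\hat Z\psi\rangle\langle\hat Z\psi|-\tfrac12\big(|\hat Z^2\psi\rangle\langle\psi|+|\psi\rangle\langle\hat Z^2\psi|\big).
$$

By (S6), its trace norm is at most $(1+\sqrt3)\xi^2$ for every $\eta$. We may thus average over $\xi$ by dominated convergence, and (S4) shows that $\eta^{-1}\big(\rho(W_\varepsilon,0)-\rho\big)\to L$ in trace norm.

The vectors $\psi$, $\hat Z\psi$ and $(\hat Z^2-1)\psi/\sqrt2$ are orthonormal. The operator $L$ is supported on their span, where its matrix is

$$
\begin{pmatrix}-1&0&-1/\sqrt2\\0&1&0\\-1/\sqrt2&0&0\end{pmatrix}.
$$

The eigenvalues are $1$ and $\frac{-1\pm\sqrt3}{2}$, so $\|L\|_1=1+\sqrt3$. Consequently,

$$
d(V,W_\varepsilon)=\frac{1+\sqrt3}{2}\,\eta+o(\eta)=c\,a\,\varepsilon+o(\varepsilon).
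$$

The expansions of the right-hand sides of (1) and (3) follow from $\Omega^\intercal V\Omega=V^{-1}=\operatorname{diag}(a^{-1},a)$ and $\|V\|_\infty=a$. This also completes the proof of Theorem 2. ∎
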